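# A Second Spectral Threshold for Logit Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine logit system $x=\sigma(\beta(Wx+b))$ has exactly one solution when its gain $\beta\|\Pi W\Pi\|$ is below $2$, however many actions it has. We ask whether the gain still controls the number of solutions once uniqueness is lost.

It does so only up to a second threshold $L_*$, with $3<L_*<\infty$. Below $L_*$, the number of fixed points is bounded independently of the number of actions. Above $L_*$, no such bound exists. At one fixed gain, we construct symmetric systems with $O(K^5)$ actions and at least $K$ asymptotically stable fixed points, for every $K$.

## 1 Introduction

### 1.1 Softmax feedback and the counting question

Logit equilibria of population games and mean-field equations of multistate spin systems share the form
$$x=\sigma(\beta(Wx+b)),\qquad x\in\Delta,$$
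where $\sigma$ is softmax and $\Delta$ is the simplex on $n$ actions. Let $\Pi$ be the orthogonal projection onto zero-sum vectors, and call $\beta\|\Pi W\Pi\|$ the *gain*. Wang [1] proved that gain below $2$ forces uniqueness, and that a two-action system has three solutions at every larger gain. The number of actions plays no role in that theorem. This paper studies how far that independence extends.

### 1.2 From uniqueness to a second threshold

Let $N(L)$ be the supremum of the number of fixed points over all systems of gain at most $L$, with any bias and any number of actions. Thus $N(L)=1$ for $L<2$.

**Question 1: Just past uniqueness.** Can many actions produce more fixed points than two actions do, at gains slightly above $2$?

**Question 2: Dimension-free counting.** Is $N(L)$ finite for every $L$?

**Question 3: Stable states.** Does the answer change if $W$ is symmetric and only stable fixed points are counted?

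### 1.3 Why the count looks dimension-free

Two observations suggest that $N(L)$ is always finite. First, the standard example with many stable states needs growing gain. For the Potts model $W=I$, $b=0$, every response probability is at most $e^\beta/n$, so the response map is a contraction once $n>\beta e^\beta$.

Second, at gain $L$ the actions can be ordered so that every fixed point satisfies $x_i\le e^{2L}/i$. These inequalities define a compact subset of $\ell^2$. At any fixed Euclidean resolution, the number of distinguishable fixed points is therefore bounded independently of $n$.

### 1.4 The answer: rare actions matter at large gain

Compactness does bound the count unless a limiting system, with infinitely many actions, has a curve of complex fixed points. We exclude such curves up to gain $3$. At a larger finite gain, actions of small total probability can flatten the potential along a circle to arbitrarily high order. This produces arbitrarily many stable states.

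### 1.5 Contributions and organization

**Bounded multiplicity.** We prove that $N(L)=3$ just above $2$, and that $N(L)$ is finite for some $L>3$.

**Unbounded multiplicity.** At one absolute gain, symmetric systems have arbitrarily many stable fixed points.

**Polynomial growth.** At large fixed gain $L$, the maximal count grows at least like a power of $n$, with exponent proportional to $L$.

Section 2 fixes notation, Section 3 states the results, Section 4 explains the mechanism, and Section 5 reviews earlier work. The proofs are in the appendices.

## 2 Settings

### 2.1 Logit systems, potential, and stability

We absorb $\beta$ into $W$ and $b$ and write $F(x)=\sigma(Wx+b)$. Norms without subscripts on vectors and matrices are Euclidean and operator norms.

Replacing $(W,b)$ by $(\Pi W\Pi,\,b+W\mathbf 1/n)$ leaves $F$ unchanged on $\Delta$. Hence $N(L)$ is also the supremum over $\|W\|\le L$. Let $N(L,n)$ be the supremum restricted to at most $n$ actions.

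*Stable* means asymptotically stable for $\dot x=F(x)-x$. For symmetric $W$, the fixed points are the interior critical points on $\Delta$ of
$$\Phi(x)=H(x)+\tfrac12x^\top Wx+b^\top x,\qquad H(x)=-\sum_i x_i\log x_i .$$

### 2.2 Two preliminary lemmas

The Jacobian of $F$ is $\Sigma(F(x))W$, where $\Sigma(p)=\operatorname{Diag}(p)-pp^\top$.

**Lemma 1 (Covariance eigenvalues).** Let $p$ be a nonnegative sequence with $\sum_i p_i\le1$. Then $\Sigma(p)\succeq0$, and its decreasing eigenvalues satisfy
$$\lambda_1+\dots+\lambda_k\le\frac{k}{k+1}.$$
Equality requires $p$ to be the uniform probability vector on $k+1$ coordinates.

**Lemma 2 (Isolation in finite systems).** Every fixed point in $\Delta$ is an isolated solution of $x=F(x)$ in $\mathbb C^n$. In particular, each system has finitely many fixed points.

Lemma 2 adapts an argument known for Gaussian mixtures [5, 6]. It gives no bound that is uniform in $n$.

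## 3 Main results

### 3.1 Arbitrary interactions: bounded multiplicity

**Theorem 3.** There is an absolute $\varepsilon>0$ such that $N(L)=3$ for $2<L\le2+\varepsilon$, and $N(3+\varepsilon)<\infty$.

No symmetry, genericity or nondegeneracy is assumed.

### 3.2 Symmetric interactions: unbounded multiplicity

**Theorem 4.** There are absolute constants $L_0,C_0$ with the following property. For every $K\ge1$, some system with $W=W^\top$, $\|W\|\le L_0$ and at most $C_0K^5$ actions has at least $K$ stable fixed points, each a strict local maximizer of $\Phi$.

### 3.3 The second threshold

**Corollary 5.** There is a constant $L_*\in(3,L_0]$ such that $N(L)<\infty$ for $L<L_*$ and $N(L)=\infty$ for $L>L_*$. For each $L\ge L_0$ there is $c_L>0$ with
$$N(L,n)\ge c_L\,n^{\lfloor L/L_0\rfloor/5}.$$

| Gain | From [1] | Here |
|---|---|---|
| $2<L\le2+\varepsilon$ | $N(L)\ge3$ | $N(L)=3$ |
| $2<L<L_*$ | no upper bound | $N(L)<\infty$ |
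| $L>L_*$ | $N(L)\ge3$ | $N(L)=\infty$ |

## 4 Why there is a second threshold: technical overview

If the count diverges along a sequence of systems of bounded gain, then a limiting system has a non-isolated complex fixed point. Up to gain $3$, Lemma 1 makes the limiting map contract areas, apart from a finite-dimensional case covered by Lemma 2. Area contraction leaves at most one neutral direction, so a non-isolated fixed point must lie on a closed real curve of fixed points. But an area-contracting self-map of a convex set cannot fix a closed curve.

For the converse, we prescribe a loop of distributions $p(t)$ and seek a bounded $W$ with $\log p(t)=Wp(t)+b$ at $K$ values of $t$. We start from the clock model $p_\theta(t)\propto e^{2\cos(t-\theta)}$. With finitely many angles $\theta$, it satisfies this relation up to small errors at high frequencies.

Rare actions supply the missing frequencies. Fix a large $M$ and put $A=Ml$. Layer $l$ has about $A^4$ actions, with logits of amplitude about $AM^{-l}$ at frequencies $l$ and $l+1$. Driving it takes a signal of Euclidean size about $A^3M^{-l}$. The eighth-order terms of its exponentials return signals of size about $A^4M^{-m}$ at the frequencies $m=8l,\dots,8l+7$. The spare factor $A$ lets each layer drive later ones with square-summable coefficients.

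The resulting matrix need not be symmetric. We cancel its antisymmetric part with further rare actions. The only obstruction is $\oint\sum_i p_i\,d\log p_i$, which vanishes automatically. The cancellation also equalizes the potential at the $K$ prescribed points, and this forces at least $K/2$ local maxima.

## 5 Related work

### 5.1 Logit equilibrium and spectral certificates

The closest work is [1], which supplies the model and the first threshold. The case $k=1$ of Lemma 1 is the softmax bound used there and in [2]. Cianfanelli and Como [3] study stability at large and small noise for a given game. The Lyapunov property of $\Phi$ is standard [7]. These results do not bound the number of fixed points uniformly in $n$ beyond the uniqueness regime.

### 5.2 Counting solutions of exponential equations

Fewnomial bounds [8] grow with the number of exponentials. Améndola and Rodriguez [5] and Okuno [6] use Ax's theorem [4] to prove finiteness for Gaussian mixtures; Okuno credits the method to earlier work on the homoscedastic case. Our passage from local finiteness to a uniform bound follows the compactness strategy used for limit cycles [9]. The area argument is that of Smith [10] and Li and Muldowney [11].

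### 5.3 Ring attractors

Finite ring networks typically have a discrete set of fixed points on an invariant circle [12], although tuned threshold-linear networks can have a continuum [13]. Enlarging the clock model refines such a discrete set at the price of growing gain, whereas Theorem 4 keeps the gain fixed. The identity behind Lemma 9 is the classical description of first cyclic homology as one-forms modulo exact forms [14]. We prove the quantitative version needed here.

## 6 Conclusion

The gain controls the number of logit fixed points on an interval extending well past the uniqueness threshold. This control ends at a finite gain. Symmetry of the interaction and stability of the fixed points do not restore it.

---

**Appendix roadmap.** Appendix A proves the preliminary lemmas, and Appendix B proves Theorem 3. Appendix C builds the symmetric systems. Appendix D proves Theorem 4 and Corollary 5. Appendix E states what remains open.

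## A Preliminaries and softmax geometry

**Proof of Lemma 1.** Positivity follows from Cauchy–Schwarz. List the entries of $p$ in decreasing order. Since $\Sigma(p)$ is a rank-one perturbation of $\operatorname{Diag}(p)$, the min–max principle gives $\lambda_j\ge p_{j+1}$. With $u=p_1+\dots+p_{k+1}\le1$,
$$\sum_{j\le k}\lambda_j=\operatorname{tr}\Sigma(p)-\sum_{j>k}\lambda_j\le u-\|p\|^2\le u-\frac{u^2}{k+1}\le\frac k{k+1}.$$
Equality forces $u=1$ and $p_1=\dots=p_{k+1}$. ∎

**Proof of Lemma 2.** Ax's theorem [4] states that if $d\ge1$ and $u_1,\dots,u_d\in z\mathbb C[[z]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(u,e^u)$ has transcendence degree at least $d+1$ over $\mathbb C$.

Suppose the fixed point $x^*$ is not isolated. Then there is a nonconstant holomorphic arc $x(z)$ of solutions with $x(0)=x^*$. Put $y_i=\log(x_i/x_i^*)$, and let $u_1,\dots,u_d$ be a basis of the free abelian group generated by the $y_i$. Then $d\ge1$ and $\mathbb C(e^u)=\mathbb C(x)$.

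The identity $\sum_i x_i^*e^{y_i}=1$ is a Laurent polynomial relation among the $e^{u_j}$. It is nontrivial, because all $x_i^*$ are positive and some monomial is nonconstant. So $\mathbb C(x)$ has transcendence degree at most $d-1$.

The fixed-point equation makes each $y_i-y_1$ affine in $x$. Hence $\mathbb C(u,e^u)=\mathbb C(x,y_1)$ has transcendence degree at most $d$, a contradiction. Finiteness follows from compactness of $\Delta$. ∎

## B Proofs for arbitrary interactions

### B.1 Limiting systems

Take systems $(W_k,b_k)$ with $\limsup\|W_k\|\le L$. Order the actions so that $\pi^k=\sigma(b_k)$ is decreasing, and extend $\pi^k$ and $W_k$ by zero to $\ell^2$. Then $\pi_i^k\le1/i$. Along a subsequence, $\pi^k\to\pi^\infty$ in $\ell^2$ and $W_k\to W_\infty$ in the weak operator topology, with $\sum_i\pi_i^\infty\le1$ and $\|W_\infty\|\le L$.

For $k\le\infty$, define
$$F_k(x)_i=\frac{\pi_i^ke^{(W_kx)_i}}{Z_k(x)},\qquad Z_k(x)=1+\sum_j\pi_j^k\bigl(e^{(W_kx)_j}-1\bigr).$$
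For finite $k$ this is the original response map.

On bounded subsets of complex $\ell^2$, the vectors $(e^{(W_kx)_j}-1)_j$ are uniformly bounded in $\ell^2$, and for each $x$ they converge weakly. Thus the entire functions $Z_k$ are uniformly bounded and uniformly Lipschitz on bounded sets, and $Z_k\to Z_\infty$ pointwise. On the real unit ball they have a common positive lower bound.

Consequently there are $r,C>0$ such that, on the complex $2r$-neighborhood of that ball, all $F_k$ are holomorphic and
$$|F_k(x)_i|\le C/i,\qquad \|F_k(x)-F_\infty(x)\|\to0\quad\text{for each }x. \tag{1}$$
Each $F_k$ preserves the compact convex set
$$\mathcal K=\Bigl\{x:\ 0\le x_i\le C/i,\ \sum_i x_i\le1\Bigr\},$$
which contains all its real fixed points. Also $DF_k(x)=\Sigma(F_k(x))W_k$.

**Lemma 6 (Counting from the limit).** Suppose every real fixed point of $F_\infty$ is isolated among complex fixed points. Then there are finitely many real fixed points, each of finite multiplicity. For large $k$, the number of real fixed points of $F_k$ is at most the sum of these multiplicities.

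*Proof.* Finiteness follows from compactness of $\mathcal K$. By (1) and Cauchy's estimate, the $F_k$ are uniformly Lipschitz on $\mathcal K$. Their real fixed points can therefore accumulate only at real fixed points $x^*$ of $F_\infty$.

Fix such an $x^*$. Write $x=(u,v)$, where $u$ consists of the first $d$ coordinates. For large $d$, (1) and Cauchy's estimate show that the $v$-component of every $F_k$ has norm at most $r/4$ and is $\frac12$-Lipschitz on the complex $r$-ball about $x^*$.

For $\|u-u^*\|<r/2$, the $v$-equation thus has a unique solution $g_k(u)$ with $\|g_k(u)\|\le r/4$. It is holomorphic in $u$, and $g_k\to g_\infty$ pointwise. Fixed points near $x^*$ correspond to zeros of
$$f_k(u)=u-F_k(u,g_k(u))_{\le d}\in\mathbb C^d.$$
By Montel's theorem, $f_k\to f_\infty$ locally uniformly. The zero $u^*$ of $f_\infty$ is isolated, and its multiplicity $\mu<\infty$ is what we call the multiplicity of $x^*$. By Rouché's theorem in $\mathbb C^d$, for large $k$ the map $f_k$ has at most $\mu$ zeros in a fixed small ball about $u^*$. ∎

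### B.2 No curves of fixed points up to gain three

**Lemma 7.** If $L\le3$, every real fixed point of $F_\infty$ is isolated among complex fixed points.

*Proof.* If $\pi^\infty$ is a finitely supported probability vector, Lemma 2 applies. Otherwise, no $p=F_\infty(x)$ with $x\in\mathcal K$ is such a vector, so Lemma 1 gives $\lambda_1\lambda_2<1/9$. The derivative $\Sigma(p)W_\infty$ multiplies two-dimensional areas by at most $L^2\lambda_1\lambda_2$. By compactness, this factor is at most some $q<1$ throughout $\mathcal K$.

At a real fixed point, $I-DF_\infty$ is Fredholm of index zero, and area contraction shows that its kernel has dimension at most one. If the kernel is trivial, the point is isolated. Otherwise, Lyapunov–Schmidt reduction identifies the nearby complex fixed points with the zeros of one holomorphic function on an embedded complex disc, whose real points form an arc. Either the zero is isolated or the whole disc is fixed.

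The real fixed points that are not isolated among complex ones therefore form a compact one-dimensional manifold without boundary. If it is nonempty, it contains a smooth embedded closed curve $\gamma$.

Put $\omega=\chi(x)\,d\langle x,\gamma'(0)\rangle$, where $\chi\ge0$ is a smooth radial bump with small support about $\gamma(0)$. Then $\int_\gamma\omega>0$ and $d\omega$ is bounded. Let $S\subset\mathcal K$ be the parametrized cone joining $\gamma$ to $\gamma(0)$. Every $F_\infty^j\circ S$ has boundary $\gamma$, so Stokes' theorem gives
$$0<\int_\gamma\omega\le\|d\omega\|_\infty\,q^j\operatorname{area}(S)\quad\text{for all }j.$$
This is impossible. ∎

**Proof of Theorem 3.** If $N(L)=\infty$ for all $L>3$, choose systems of norm at most $3+1/k$ with at least $k$ fixed points. This contradicts Lemmas 6 and 7.

Next, suppose there are systems of norm at most $2+1/k$ with at least four fixed points, and form their limit. If $\pi^\infty$ is not a two-point probability vector, Lemma 1 gives $\max_{\mathcal K}\|DF_\infty\|<1$. There is then one real fixed point, of multiplicity one.

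Otherwise, with $\xi=x_1-x_2$, the limiting equation reduces to $\operatorname{artanh}\xi-a\xi-h=0$, where $|a|\le1$. The left side is strictly increasing on $(-1,1)$ and has positive third derivative. So there is one root, of multiplicity at most three.

Both cases contradict Lemma 6. The two-action example of [1] gives $N(L)\ge3$ for $L>2$. ∎

## C Construction for symmetric interactions

Throughout, $M$ is an integer larger than an absolute constant. All constants $C$ and all $O(\cdot)$ terms are **independent of $M$ and $K$**. Let $T=\{2\pi j/K:0\le j<K\}$.

Put $e_m(t)=M^{-|m|}e^{\mathrm imt}$. For $f=\sum_m f_me_m$, define
$$\|f\|_{(0)}=\sum_m|f_m|,\qquad \|f\|_{(10)}=\sum_m(1+|m|)^{10}|f_m|.$$
Both norms are submultiplicative, and both dominate the suprema of $|f|$ and $|f'|$. Each action $i$ will be given a positive weight function $x_i(t)$, to be normalized at the end.

### C.1 The clock and the layers

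For $l\ge1$, let $A_l=Ml$ and $v_l=A_lM^{-l}\le1$. Let $\Theta_l$ be the $A_l^2$ multiples of $2\pi/A_l^2$ on the circle. In terms of the modified Bessel functions $I_j$, set
$$u_{l,\theta}(t)=\frac{e^{2v_l\cos(lt-\theta)}}{I_0(2v_l)}=\sum_{j\in\mathbb Z}c_{l,j}e^{-\mathrm ij\theta}e_{jl}(t),\qquad c_{l,j}=M^{|j|l}\,\frac{I_{|j|}(2v_l)}{I_0(2v_l)}.$$
Then
$$\log u_{l,\theta}=A_l\bigl(e^{-\mathrm i\theta}e_l+e^{\mathrm i\theta}e_{-l}\bigr)+\text{const}. \tag{2}$$
The series $I_j(2v)=\sum_{k\ge0}v^{2k+j}/(k!(k+j)!)$ and the bound $I_0(2)<3$ give
$$\frac{A_l^j}{3\,j!}\le c_{l,j}=c_{l,-j}\le\frac{A_l^j}{j!}\qquad(j\ge0). \tag{3}$$

For $|a|\le40$ we have, in $\|\cdot\|_{(10)}$,
$$\frac1{|\Theta_l|}\sum_{\theta\in\Theta_l}e^{\mathrm ia\theta}u_{l,\theta}=c_{l,a}e_{al}+O(e^{-2A_l}). \tag{4}$$
Indeed, the other surviving terms have $|j|\ge A_l^2-40$, and $\sum_{j\ge A^2-40}(1+jA)^{10}A^j/j!\le e^{-2A}$ for large $A$.

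Introduce two kinds of actions.

- The **clock** has weights $x_\theta=u_{1,\theta}/M^2$, for $\theta\in\Theta_1$.
- For $5\le l\le K$, **layer $l$** has weights
$$x_{l,\theta,\phi}=\frac{u_{l,\theta}\,u_{l+1,\phi}}{A_l^2\,|\Theta_l|\,|\Theta_{l+1}|},\qquad(\theta,\phi)\in\Theta_l\times\Theta_{l+1}.$$

Layer $l$ has at most $4A_l^4$ actions. Multiplying two instances of (4) gives, for $|a|,|a'|\le8$,
$$\sum_{\theta,\phi}e^{\mathrm i(a\theta+a'\phi)}x_{l,\theta,\phi}=A_l^{-2}c_{l,a}c_{l+1,a'}\,e_{al}e_{a'(l+1)}+O(e^{-A_l}). \tag{5}$$

By (4) and (5), the weights sum to $1+\sum_{l=5}^KA_l^{-2}+\rho$, with $\|\rho\|_{(10)}\le Ce^{-M}$. Add one **balancing action** of weight $x_{\rm bal}=1/M-\rho>0$. The total weight is now constant in $t$, and
$$\|\log(Mx_{\rm bal})\|_{(10)}\le CMe^{-M}. \tag{6}$$

### C.2 Reading the logits linearly

Define the *cost* of a function $f$ by
$$|f|_*=\inf\Bigl\{\|w\|:\ f-\sum_iw_ix_i\text{ is constant on }T\Bigr\},$$
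where $i$ ranges over the clock and the layers. Complex $w$ is allowed. For real $f$, taking real parts shows that $w$ may be chosen real.

**Lemma 8 (Uniform readout).** We have $|f|_*\le C\|f\|_{(0)}$ for all $f$, and $|e_m|_*\le C(M|m|)^{-4}$ for $5\le|m|\le K+1$.

*Proof.* We first find, for $1\le m\le K+1$, representations
$$e_m=\sum_iw_i^{(m)}x_i+\rho_m,\qquad\|\rho_m\|_{(0)}\le Ce^{-Mm/40}. \tag{7}$$
For $m<40$, use (4) with $w_\theta^{(m)}=e^{\mathrm im\theta}/c_{1,m}$. By (3), $\|w^{(m)}\|\le CM^{1-m}$.

For $m\ge40$, write $m=8l+a'$ with $0\le a'<8$, and put $a=8-a'$. Then $5\le l\le K$, $l\ge m/10$, and $e_m=e_{al}e_{a'(l+1)}$. Divide (5) by its leading coefficient, which is at least $A_l^6/C$. This gives (7) with
$$\|w^{(m)}\|\le CA_l^2A_l^{-6}\le C(Mm)^{-4}.$$
Negative $m$ follows by conjugation. In all cases $\|w^{(m)}\|\le C$.

On $T$, every $e_m$ equals $\lambda e_{m'}$ for some $|m'|\le K$ and $0<\lambda\le1$. By (7), any $f$ therefore agrees on $T$ with
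$$\text{const}+\sum_iw_ix_i+\tilde f,\qquad\|w\|\le C\|f\|_{(0)},\quad\|\tilde f\|_{(0)}\le\tfrac12\|f\|_{(0)}.$$
Iterating on $\tilde f$ proves the first claim. Applying that claim to $\rho_m$ in (7) proves the second. ∎

By (2) and Lemma 8,
$$\sum_{i\text{ in layers}}|\log x_i|_*^2\le C\sum_{l\ge5}A_l^4\,(A_l\cdot A_l^{-4})^2\le CM^{-2}. \tag{8}$$

Let $G$ be the two-column matrix with row $(\cos\theta,\sin\theta)$ at the clock action $\theta$ and zero rows at all other actions, including those added below. Put $\alpha=I_1(2)/I_0(2)$. Since $v_1=1$, equation (4) and Lemma 8 give
$$G^\top x(t)=\alpha(\cos t,\sin t)+O(e^{-2M}),\qquad\Bigl|\log x_\theta-\tfrac2\alpha(GG^\top x)_\theta\Bigr|_*\le Ce^{-2M}. \tag{9}$$

### C.3 Cancelling the antisymmetric part

Write $(f\wedge g)(s,t)=f(s)g(t)-g(s)f(t)$, and work modulo kernels of the form $1\wedge f$. Let $\mathcal B$ be the Banach space of series
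$$E=\sum_{j>k,\ jk\ne0}E_{jk}\,e_j\wedge e_k,\qquad\|E\|_{\mathcal B}=\sum(|j|+|k|)^{10}|E_{jk}|.$$
Then $\|f\wedge g\|_{\mathcal B}\le\|f\|_{(10)}\|g\|_{(10)}$. The formula $\tau(f\wedge g)=\int_0^{2\pi}fg'$ defines a bounded functional on $\mathcal B$. Let $\mathcal B_0$ be the space of real kernels annihilated by $\tau$.

The *defect* of a family of actions is $\sum_i x_i\wedge\log x_i$. Each summand is annihilated by $\tau$, because $\int x_i'=0$.

By (2) and (4), the clock contributes
$$Mc_{1,1}(e_{-1}\wedge e_1+e_1\wedge e_{-1})+O(Me^{-2M})=O(Me^{-2M}).$$
The same cancellation, using (5) with $(a,a')=(\pm1,0)$ and $(0,\pm1)$, bounds the contribution of layer $l$ by $CA_l^{11}e^{-A_l}$. Together with (6), this shows that the present defect $E_0\in\mathcal B_0$ has norm at most $Ce^{-M}$.

Let $\mathcal F_D$ be the set of sums $\pm f_1\pm f_2\pm f_3$ with each $f_r\in\{\operatorname{Re}e_m,\operatorname{Im}e_m:|m|\le D\}$. It has at most $CD^3$ elements. Each has degree at most $D$ and satisfies $\|f\|_{(0)}\le3$.

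**Lemma 9 (Decomposition into cubic terms).** Every $E\in\mathcal B_0$ has a representation
$$E=\sum_{D\ge1}\sum_{f\in\mathcal F_D}\lambda_{D,f}\,f^2\wedge f,\qquad\lambda_{D,f}\ge0,\quad\sum D^9\lambda_{D,f}\le C\|E\|_{\mathcal B}.$$
The series converges absolutely in the unweighted norm $\sum|E_{jk}|$.

*Proof.* The trilinear expression $S(f,g,h)=fg\wedge h+gh\wedge f+hf\wedge g$ is symmetric. Consider $e_j\wedge e_k$ with $j>k$ and $m=j+k\ge0$, so that $j>0$. Put
$$D=|j|+|k|,\qquad\chi_r=e^{\mathrm irt},\qquad B_r=\chi_r\wedge\chi_{m-r}.$$
Then $B_0=B_m=0$, and
$$R_r:=S(\chi_1,\chi_{r-1},\chi_{m-r})=B_r-B_{r-1}-B_1.$$
Telescoping gives
$$B_j=\sum_{r=1}^jR_r+jB_1,\qquad B_1=-\frac1m\sum_{r=1}^mR_r\quad\text{if }m>0.$$

In every $R_r$ used here, the absolute values of the three frequencies sum to $r+|m-r|\le D$. Multiply by $M^{-D}$. For $m>0$, this writes $e_j\wedge e_k$ as a combination of the $S(e_1,e_{r-1},e_{m-r})$ with total absolute coefficient at most $2D$. The case $m<0$ follows by conjugation.

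For $m=0$ there is an extra term $jM^{-2j}\chi_1\wedge\chi_{-1}$. In $E$, these extra terms have total coefficient $\sum_{j>0}jM^{-2j}E_{j,-j}=\mathrm i\,\tau(E)/2\pi=0$.

Now sum over $j,k$, expand the arguments of $S$ into real and imaginary parts, and take the real part. Apply the polarization identity
$$16\,S(f_1,f_2,f_3)=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,f_\epsilon^2\wedge f_\epsilon,\qquad f_\epsilon=\sum_r\epsilon_rf_r.$$
Replacing $f$ by $-f$ where needed makes every coefficient nonnegative. Only one power of $D$ has been lost. ∎

For $f\in\mathcal F_D$, put $g=f/(MD^3)$. A **correcting pair** of type $(D,f)$ and size $\nu>0$ consists of two actions with weights $\nu(1+2g)$ and $2\nu(1-g)$. Their sum is the constant $3\nu$, and their defect is
$$2\nu\,g\wedge\log\frac{1+2g}{1-g}=3\nu\,g^2\wedge g+\nu\mathcal R_{D,f}.$$
Here $\mathcal R_{D,f}\in\mathcal B_0$. Since $g\wedge g^r$ involves only indices with $|j|+|k|\le(r+1)D$,
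$$\|\mathcal R_{D,f}\|_{\mathcal B}\le C\sum_{r\ge3}((r+1)D)^{10}(2\|g\|_{(0)})^{r+1}\le CD^{10}(MD^3)^{-4}.$$

Given a defect $E\in\mathcal B_0$, apply Lemma 9 to $-E$ and add pairs of sizes $\lambda_{D,f}(MD^3)^3/3$. Their total size is at most $CM^3\|E\|_{\mathcal B}$. The new defect lies in $\mathcal B_0$ and has norm at most
$$\frac CM\sum D^7\lambda_{D,f}\le\tfrac12\|E\|_{\mathcal B}.$$
Iterate from $E_0$. The defect of a pair is linear in its size, so pairs of the same type can be merged. We obtain at most one pair of each type, with total size at most $CM^3e^{-M}$, such that the whole family has defect zero.

Whatever their sizes, Lemma 8 gives
$$\sum_{i\text{ in pairs}}|\log x_i|_*^2\le C\sum_DD^3(MD^3)^{-2}\le CM^{-2}. \tag{10}$$

### C.4 A finite symmetric system

Put $y_i(t)=\log(x_i(t)/x_i(0))$. Zero defect means that
$$\sum_i\bigl(x_i(s)y_i(t)-y_i(s)x_i(t)\bigr)=\varphi(s)-\varphi(t)$$
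for some function $\varphi$. The series converges in $C^1$, because the sizes of the pairs are summable.

Differentiate in $s$ at $s=t$. Since $\sum_i x_iy_i'=\sum_ix_i'=0$, we get $\varphi=\sum_i x_iy_i+\text{const}$. Hence
$$\sum_i(x_i(s)+x_i(t))(y_i(s)-y_i(t))=0. \tag{11}$$

The Richter–Tchakaloff theorem [15] says that the integral of an integrable $\mathbb R^d$-valued function against a positive measure is a nonnegative combination of at most $d$ of its values. Apply it to the contributions of the pair types to the total weight and to (11) on $T\times T$. After resizing, at most $K^2+1$ pairs remain. The total weight is unchanged, (10) still holds, and (11) holds on $T\times T$.

There are now at most $CM^4K^5$ actions, with constant total weight $Z=1+O(1/M)$. Set $p(t)=x(t)/Z$ and $\kappa=2Z/\alpha$. Take the real vectors realizing the costs bounded through (6), (8), (9) and (10), multiply them by $Z$, and use them as the rows of a matrix $U$. Its Frobenius norm is at most $C/M$, and
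$$y(t)=(\kappa GG^\top+U)(p(t)-p(0)),\qquad t\in T.$$

Apply (11) to $(s,t)$, $(s,0)$ and $(t,0)$. This gives
$$\langle p(s)-p(0),y(t)\rangle=\langle p(t)-p(0),y(s)\rangle.$$
Thus $PUP$ is symmetric, where $P$ is the orthogonal projection onto the span of the vectors $p(t)-p(0)$, $t\in T$. Define
$$V=UP+PU^\top-PUP,\qquad W=\kappa GG^\top+V,\qquad b=\log p(0)-Wp(0).$$
Then $V$ is symmetric, $VP=UP$ and $\|V\|\le C/M$. Therefore
$$\log p(t)=Wp(t)+b\qquad(t\in T). \tag{12}$$

These $K$ fixed points are distinct, since their clock coordinates determine $t$. They also have equal potential. Indeed, by (12), the symmetry of $W$, and (11),
$$\Phi(p(s))-\Phi(p(t))=-\tfrac12\langle p(s)+p(t),\,y(s)-y(t)\rangle=0. \tag{13}$$
Finally, $\|GG^\top\|=M^2/2$ and $\alpha>1.5/2.3>0.65$. So $\|W\|\le2M^2$ for large $M$.

## D Stability and the second threshold

**Proof of Theorem 4.** We use the system of Appendix C.

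*Step 1: reduction to two variables.* For $h\in\mathbb R^2$, set
$$\psi(h)=\max_{x\in\Delta}\Bigl[H(x)+\tfrac12x^\top Vx+(b+Gh)^\top x\Bigr]-\frac{\|h\|^2}{2\kappa}.$$
Since $\|V\|<2$, the results of [1] show that the maximizer $X(h)$ is unique and is the only solution of $x=\sigma(Vx+b+Gh)$. It is real analytic by the implicit function theorem. With $\Sigma=\Sigma(X(h))$,
$$\nabla\psi=G^\top X(h)-\frac h\kappa,\qquad\nabla^2\psi=G^\top\Sigma^{1/2}(I-\Sigma^{1/2}V\Sigma^{1/2})^{-1}\Sigma^{1/2}G-\frac I\kappa.$$
Thus $X$ is a bijection from critical points of $\psi$ to fixed points, with inverse $x\mapsto\kappa G^\top x$.

Moreover, $\Phi(x)\le\psi(\kappa G^\top x)$, with equality exactly at fixed points. So $X$ preserves critical values and sends strict local maxima of $\psi$ to strict local maxima of $\Phi$.

*Step 2: a circular ridge.* By (9) and (12), $b_\theta=-\log(M^2I_0(2))+O(1/M)$ on the clock, while the remaining $e^{b_i}$ sum to $O(1/M)$. Every entry of $Vx$ is $O(1/M)$ on $\Delta$. Hence, for $\|h\|\le3$, the vector $X(h)$ is within $O(1/M)$ in $\ell^1$ of the distribution on $\Theta_1$ proportional to $e^{h\cdot(\cos\theta,\sin\theta)}$.

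Since $\|\Sigma^{1/2}G\|\le1$, we also have $\nabla^2\psi=G^\top\Sigma G-I/\kappa+O(1/M)$. By convergence of Riemann sums, the gradient and Hessian of $\psi$ tend as $M\to\infty$ to those of
$$\psi_\infty(h)=\log I_0(\|h\|)-\tfrac\alpha4\|h\|^2,$$
uniformly in $K$ and in $\|h\|\le3$. At radius $2$, the radial derivative of $\psi_\infty$ is zero and its second radial derivative is $1-\alpha-\alpha^2<0$.

Choose a thin annulus about radius $2$, and then **fix $M$** large, independently of $K$. On each radial segment of the annulus, $\psi$ has negative second derivative and an interior maximum. These maxima form an analytic closed curve, which contains every critical point in the annulus. Let $\Psi$ be the restriction of $\psi$ to this curve, as a function of the angle. Critical points and strict local maxima of $\Psi$ are also such for $\psi$.

*Step 3: counting maxima.* By (9), the $K$ distinct critical points $\kappa G^\top p(t)$, $t\in T$, lie in the annulus. By (13), $\Psi$ takes the same value at all of them.

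The function $\Psi$ is nonconstant, because Lemma 2 allows only finitely many fixed points. A nonconstant analytic function on the circle with $r$ strict local maxima has $2r$ monotone arcs, so it takes each value at most $2r$ times. Hence $r\ge K/2$.

*Step 4: stability.* Along $\dot x=F(x)-x$ in the interior of $\Delta$,
$$\frac d{dt}\Phi(x)=\langle\log F(x)-\log x,\ F(x)-x\rangle,$$
which is positive away from fixed points. Fixed points are isolated, so each strict local maximum is asymptotically stable by Lyapunov's theorem. Take $L_0=2M^2$ and replace $K$ by $2K$. ∎

**Proof of Corollary 5.** The function $N$ is nondecreasing. Theorems 3 and 4 therefore give the first claim, with $L_*=\sup\{L:N(L)<\infty\}$.

Let $d=\lfloor L/L_0\rfloor$. Take $d$ disjoint copies of the actions of Appendix C, with matrix $d\cdot\operatorname{blkdiag}(W,\dots,W)$ and bias $(b,\dots,b)$. This is a system on a single simplex, with gain at most $L$ and at most $dC_0K^5$ actions. By (12), all $K^d$ vectors
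$$d^{-1}(p(t_1),\dots,p(t_d)),\qquad t_1,\dots,t_d\in T,$$
are fixed points. Choose $K=\lfloor(n/(dC_0))^{1/5}\rfloor$, and decrease $c_L$ to cover small $n$. ∎

## E Sharpness and comparison

**What is not determined.** We prove that $L_*$ exists and exceeds $3$, but we do not find its value. The proof of Theorem 3 uses compactness and gives no numerical value for $\varepsilon$ or $N(3)$. The constant $L_0$ is large, and neither it nor the exponent $1/5$ has been optimized.

**Resolution.** Theorem 4 is consistent with the compactness observation of Section 1.3. Its stable states lie along one circular ridge and crowd together as $K$ grows.

**Many populations.** The gap between the two thresholds disappears for the product-simplex systems of [1] if the number of populations is unrestricted. Indeed, $m$ independent two-action populations have $3^m$ fixed points at any gain above $2$.
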